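# Protecting Locations in Hindsight: The Optimal Error of Continual Release for Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy on δ-location sets limits what the release at timestamp $t$ tells an adversary about that moment. It does not limit what later releases add. We determine the cost of closing this gap for a planar random walk with i.i.d. subgaussian steps of mean zero and identity covariance. We require that, given the earlier releases, all releases from $t$ onward carry at most $\eta$ nats about the trace up to $t$.

First, if $T\to\infty$ and $\eta\ln T\to\kappa<\infty$, the optimal root-mean-square error over $T$ timestamps is $\sqrt{2T}\,(\cos\min\{\sqrt\kappa,\pi/2\}+o(1))$. Second, over an unbounded horizon every mechanism has error at least $\exp((\pi^2/8-o(1))/\eta)$ as $\eta\to0$. For Gaussian steps, an explicit mechanism with memory attains this exponent. Third, for the corresponding concentrated version of δ-location set privacy, the optimal error for Gaussian steps is $\exp(\Theta(1/\epsilon^2))$ when $\epsilon\to0$ and $e^{-1/\epsilon^2}\le\delta\le\epsilon^4$.

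**Keywords:** Location privacy; Temporal correlations; Lower bounds; Smoothing; Rotation mechanism

## 1 Introduction

A location-based application needs a user's current position, but it can keep everything it receives. Xiao and Xiong [1] formulated differential privacy for this setting under Markov mobility. Given the earlier releases, the next release must not distinguish two members of the *δ-location set*, a smallest set of locations with prior mass at least $1-\delta$. They analyze error one timestamp at a time and propose the planar isotropic mechanism (PIM). They leave open how to measure and protect the privacy of a trace.

**Gaps in Existing Works.** An adversary interested in timestamp $t$ can wait. Later releases are known to expose earlier locations [2], and this leakage can be computed for given per-timestamp mechanisms [3]. We know of no bound on the accuracy that an *arbitrary* mechanism can retain against such an adversary. Two examples with Gaussian steps show the difficulty.

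I. Add white noise to each location and release the Kalman estimate, tuned so that each release carries $\eta$ nats. The steady-state squared error is only $2/(e^\eta-1)$. By the two-filter formula [4], however, later releases raise the information about that location to $\ln(1+e^\eta)$. This exceeds one bit for every $\eta>0$.

II. Add Gaussian noise to each *step* and never revisit it. Waiting is now useless, but the squared error at time $T$ is $2Te^{-\eta}$, almost as large as if nothing were released.

An accurate mechanism must correct its old errors, and corrections disclose old locations. It is therefore unclear whether bounded error is compatible with arbitrarily small leakage.

**Contributions.** We show that it is for Gaussian steps, and we determine the price. Let $\mathcal E(T,\eta)$ be the optimal error over $T$ timestamps when the *hindsight leakage* (Definition 3.1) is at most $\eta$.

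First, we prove a lower bound for all online mechanisms, including nonlinear and adaptive ones, and match it with a *rotation mechanism*. For every walk of Section 2.1, as $T\to\infty$ and $\eta\ln T\to\kappa<\infty$,
$$\mathcal E(T,\eta)/\sqrt{2T}\longrightarrow\cos\min\{\sqrt\kappa,\pi/2\}.$$

Second, for Gaussian steps and $\eta\to0$,
$$\mathcal E(\infty,\eta)=\exp\Big(\frac{\pi^2/8+o(1)}{\eta}\Big).$$
The lower bound holds for all our walks. Hence any mechanism whose error stays below $r$ leaks at least $(\pi^2/8-o(1))/\ln r$ nats in hindsight, as $r\to\infty$. This limits every possible replacement for PIM.

Third, we extend the definition of [1] to cover later releases. For small $\epsilon$ and $\delta\le\epsilon^4$, this forces error $\exp(\Omega(1/\epsilon^2))$ over an unbounded horizon. We match the bound for Gaussian steps, concentrated privacy and $\delta\ge e^{-1/\epsilon^2}$. For pure privacy we prove lower bounds only.

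## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. Mutual information $\mathrm I$ and relative entropy $D$ are in nats. Positive constants $c,C$ may depend on the step distribution and may change between occurrences.

### 2.1 Mobility and Inference Model

The location is $x_t=\xi_1+\dots+\xi_t\in\mathbb R^2$. The steps are i.i.d. with mean zero and identity covariance, and $\mathbb Ee^{v\cdot\xi_t}\le e^{C|v|^2}$ for all $v$. Two examples are the *Gaussian walk* and the *grid walk*, whose steps are uniform on $\{\pm1\}^2$. Over a finite horizon, the grid walk is a finite Markov chain on cells, as in [1].

A mechanism computes $z_t\in\mathbb R^2$ from the trace $x_{\le t}$ and from coins independent of the walk. In particular, $\xi_{>t}$ is independent of $(x_{\le t},z_{\le t})$. After a finite horizon $T$, the mechanism outputs a constant. We call $z_{<t}$ the *history* and write $\mathbb E_t=\mathbb E[\,\cdot\mid z_{\le t}]$.

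### 2.2 Utility Metric

Following [1], let $\mathrm{Error}_t=\|z_t-x_t\|_2$. The error of a mechanism is the supremum of $\mathrm{Error}_t$ over its horizon. Every estimate based on the releases satisfies
$$\mathrm{Error}_T^2\ge 2T-\|\mathbb E_Tx_T\|_2^2.\tag{1}$$

### 2.3 Probability Inequalities

We use three standard facts; see [5] for background. Call $(y_i)$ a *subgaussian difference sequence* if $\mathbb E[e^{v\cdot y_i}\mid y_{<i}]\le e^{C|v|^2}$ for all $v$. For such a sequence, constants $c_i$ and $q\ge2$,
$$\Big\|\sum_i c_iy_i\Big\|_q\le C\Big(q\sum_i|c_i|^2\Big)^{1/2}.\tag{2}$$
The same holds for vector coefficients and inner products.

Cauchy–Schwarz and the bound $\int(\sqrt{dP}-\sqrt{dQ})^2\le\min\{2,D(P\|Q)\}$ give
$$|\mathbb E_Pf-\mathbb E_Qf|^2\le2\min\{2,D(P\|Q)\}\,(\mathbb E_P|f|^2+\mathbb E_Q|f|^2).\tag{3}$$
The Donsker–Varadhan inequality states that
$$\mathbb E_Pf\le D(P\|Q)+\ln\mathbb E_Qe^f.\tag{4}$$

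**Lemma 2.1.** $\ \|\mathbb E[Y|U,V]-\mathbb E[Y|U]\|_2\le C\|Y\|_{20}\,\mathrm I(Y;V|U)^{0.45}$.

*Proof.* Apply (3) to the two conditional laws of $Y$, whose relative entropy $D$ has mean $\mathrm I(Y;V|U)$. Take expectations using Hölder's inequality with exponents $10/9$ and $10$, and note that $\min\{2,D\}^{10/9}\le CD$. ∎

## 3 Privacy Definition

### 3.1 Hindsight Leakage

**Definition 3.1 (Hindsight Leakage).** The hindsight leakage of a mechanism is
$$\sup_t\ \mathrm I(x_{\le t};z_{\ge t}\mid z_{<t}).$$
We write $\mathcal E(T,\eta)$ for the infimum of the error over mechanisms with horizon $T$ and leakage at most $\eta$.

As in [1], the baseline is what the adversary knows just before timestamp $t$. The definition asks that what is secret then stay secret afterwards.

### 3.2 Differential Privacy on δ-Trace Sets

Fix $t$ and a history. Let $P_x$ be the conditional law of $z_{\ge t}$ when the trace $x_{\le t}$ equals $x$. A *δ-trace set* is a set of traces with conditional probability at least $1-\delta$.

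**Definition 3.2 (Hindsight Privacy).** A mechanism is *$\epsilon$-hindsight private on δ-trace sets* if, for every $t$ and almost every history, there is a measurably chosen δ-trace set in which all pairs $x,x'$ satisfy
$$D_\alpha(P_x\|P_{x'})\le\alpha\epsilon^2/2\quad\text{for all }\alpha>1.$$
Here $D_\alpha$ is Rényi divergence. The guarantee is *pure* if $P_x\le e^\epsilon P_{x'}$ for these pairs.

The displayed condition is that of concentrated differential privacy, and the pure condition implies it [6].

### 3.3 Comparison with Other Definitions

The mechanisms of [1] are *memoryless*: they use only the current location, the history and fresh coins. For these mechanisms, $P_x$ depends only on $x_t$, and the leakage equals $\sup_t\mathrm I(x_t;z_{\ge t}\mid z_{<t})$. The traces ending in the δ-location set form a δ-trace set. On that set, pure hindsight privacy is Definition 3.3 of [1] with $z_t$ replaced by $z_{\ge t}$.

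**Lemma 3.1.** Pure $\epsilon$-hindsight privacy with $\delta=0$ implies leakage at most $\epsilon^2/8$.

*Proof.* Fix the history and $z_{\ge t}$. The posterior of the trace is its prior tilted by $e^\phi$, where $\phi$ essentially ranges over an interval of length $\epsilon$. The relative entropy of the posterior from the prior is $\int_0^1s\operatorname{Var}_s(\phi)\,ds$, with the variance taken under the tilt $e^{s\phi}$. Each variance is at most $\epsilon^2/4$. ∎

## 4 Error Bound of Hindsight Privacy

Consider the displacement over a window of time, and let $\sin^2\theta$ be the fraction of its variance explained by the releases. For a single step, $\theta$ is near $0$. For long windows, accuracy forces $\theta$ near $\pi/2$. We show that turning the angle by $\Delta\theta$ while the window grows by a factor $e^H$ costs about $(\Delta\theta)^2/H$ nats, and that these costs add.

In Sections 4.1–4.3, the mechanism has finite horizon $T$ and leakage at most $\eta$.

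### 4.1 Revisions of Past Estimates

For an integer interval $J=(l,r]$, put $S_J=x_r-x_l$ and $\hat S_J=\mathbb E_rS_J$. Intervals of the form $(2^k(j-1),2^kj]$ are *dyadic*.

**Lemma 4.1.** Let $J=(l,r]$ be dyadic and let $r'\ge r$. Let $\lambda$ be the average of $\mathrm I(x_{\le t};z_{(r,r']}\mid z_{\le r})$ over $t\in J$. Then $\lambda\le\eta$ and
$$\|(\mathbb E_{r'}-\mathbb E_r)S_J\|_2\le C|J|^{1/2}\lambda^{0.45}.$$

*Proof.* The chain rule gives $\lambda\le\eta$. Split $J$ from left to right into pieces of lengths $|J|/2,|J|/4,\dots,1,1$, using a single piece if $|J|=1$. For a piece $J'$, there are at least $|J'|$ timestamps $t\in J$ at which $x_{\le t}$ determines $S_{J'}$. Hence
$$\mathrm I(S_{J'};z_{(r,r']}\mid z_{\le r})\le\lambda|J|/|J'|.$$
By Lemma 2.1 and (2), this piece contributes at most $C|J|^{1/2}\lambda^{0.45}(|J'|/|J|)^{0.05}$. Summing the geometric series completes the proof. ∎

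Let $r_k(t)=2^k\lceil t/2^k\rceil$ and
$$\ell_k(t)=\mathrm I\big(x_{\le t};z_{(r_k(t),\,r_{k+1}(t)]}\mid z_{\le r_k(t)}\big).$$
The chain rule gives $\sum_{k\ge0}\ell_k(t)\le\eta$.

**Lemma 4.2.** Cut a dyadic interval $J$ of length $2^{k_0+m}$ into dyadic intervals $J_i$ of length $2^{k_0}$. Let $\lambda$ be the average of $\sum_{k=k_0}^{k_0+m-1}\ell_k(t)$ over $t\in J$. Then
$$\Big\|\hat S_J-\sum_i\hat S_{J_i}\Big\|_2\le C|J|^{1/2}m^{0.55}\lambda^{0.45}.$$

*Proof.* For dyadic siblings $J'=(l,r]$ and $J''=(r,r']$ of length $2^k$,
$$\hat S_{J'\cup J''}-\hat S_{J'}-\hat S_{J''}=(\mathbb E_{r'}-\mathbb E_r)S_{J'}.$$
For fixed $k$, these terms are martingale increments over disjoint time intervals, so they are orthogonal. By Lemma 4.1 and concavity, their sum over $J$ has norm at most $C|J|^{1/2}\lambda_k^{0.45}$, where $\lambda_k$ is the average of $\ell_k$ on $J$. Sum over $k$ and apply Hölder's inequality. ∎

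### 4.2 Progress between Time Scales

Let $T\to\infty$ with $\eta\ln T\to\kappa<\infty$. Constants here and in Section 4.3 may depend on $\kappa$. Set
$$N=\ln T,\qquad M=\lceil N^{2/3}\rceil,\qquad K=2^M,\qquad H=\ln K.$$
Choose the integer $B$ with $K\le T/K^B<K^2$, and put $T'=K^B\lfloor T/K^B\rfloor$. Then $BH\le N$ and $B=O(N^{1/3})$.

For $0\le b\le B$, a *level-$b$ block* is a dyadic interval of length $K^b$ in $(0,T']$. For the level-$b$ blocks $J_i$, in time order, define
$$y_i=S_{J_i}/K^{b/2},\qquad\hat y_i=\hat S_{J_i}/K^{b/2},\qquad e_i=y_i-\hat y_i.$$
Both $(y_i)$ and $(\hat y_i)$ are subgaussian difference sequences. For $\hat y_i$, the bound holds conditionally on all releases before $J_i$, by Jensen's inequality and the independence of future steps.

Let $F_b\in[0,1]$ be the average of $\frac12\mathbb E|\hat y_i|^2$ over level $b$. Lemma 2.1 gives $F_0=o(1)$. Let $\eta_b$ be the average of $\sum_{k=bM}^{(b+1)M-1}\ell_k(t)$ over $t\le T'$, so that $\sum_b\eta_b\le\eta$.

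Every run $R$ of at most $K^2$ consecutive blocks of one level satisfies
$$\Big\|\mathbb E_T\sum_{i\in R}e_i\Big\|_2\le\gamma|R|^{1/2},\qquad\gamma=CM^{0.55}\eta^{0.45}=O(N^{-1/12}).\tag{5}$$
For a dyadic run, this follows by adding the bounds of Lemmas 4.1 and 4.2. A general run is a disjoint union of dyadic runs, with at most two of each length.

Now fix a level-$(b+1)$ block $W$ with right endpoint $r_W$, and number its level-$b$ children $1,\dots,K$. For each child $p$, define
$$u_{pj}=\sum_{i<p}\frac{e_i}{j-i-1}\quad(j>p),\qquad f_p=\sum_{j>p}u_{pj}\cdot\hat y_j.$$
The statistic $f_p$ tests whether later estimates correct earlier residuals. Below, $\operatorname{avg}$ denotes the average over $W$ and $p$.

**Lemma 4.3.** $\ F_{b+1}-F_b\le\operatorname{avg}\mathbb Ef_p+\tau_b$, where $\tau_b\ge0$ and $\sum_{b<B}\tau_b=o(1)$.

*Proof.* Write $\hat S_W/K^{b/2}=\sum_i\hat y_i+V$, where $V=\mathbb E_{r_W}\sum_ie_i$. Since $\mathbb E[e_i\cdot\hat y_j]=0$ for $i\ge j$,
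$$\mathbb E|\hat S_W|^2/K^b=\sum_i\mathbb E|\hat y_i|^2+2\sum_{i<j}\mathbb E[e_i\cdot\hat y_j]+\mathbb E|V|^2.$$
The pairs with $j\ge i+2$ sum to $\sum_p\mathbb Ef_p$, because $j-i-1$ indices $p$ lie strictly between $i$ and $j$. An adjacent pair contributes at most $\|\mathbb E_Te_i\|_2\|\hat y_{i+1}\|_2\le C\eta^{0.45}$, by Lemma 4.1. By Lemma 4.2 and concavity, the average of $\mathbb E|V|^2/K$ is at most $CM^{1.1}\eta_b^{0.9}$.

Divide by $2K$ and average. We may take $\tau_b=C(\eta^{0.45}+M^{1.1}\eta_b^{0.9})$, and then
$$\sum_b\tau_b\le C(B\eta^{0.45}+M^{1.1}B^{0.1}\eta^{0.9})=O(N^{-7/60}).\qquad∎$$

Let child $p$ be $(l_p,r_p]$, and let $P_p$ be the law of $(x_{\le l_p},z_{\le r_W})$. Obtain $Q_p$ from $P_p$ by making $x_{\le l_p}$ and $z_{(r_p,r_W]}$ conditionally independent given $z_{\le r_p}$, while keeping their conditional marginals. For every $t$ in child $p$,
$$D(P_p\|Q_p)=\mathrm I(x_{\le l_p};z_{(r_p,r_W]}\mid z_{\le r_p})\le\sum_{k=bM}^{(b+1)M-1}\ell_k(t).$$
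Consequently,
$$D(P_p\|Q_p)\le\eta,\qquad\operatorname{avg}D(P_p\|Q_p)\le\eta_b.\tag{6}$$

Under $Q_p$, condition on $(x_{\le l_p},z_{\le r_p})$. The $u_{pj}$ are then constants, and $(\hat y_j)_{j>p}$ is still a subgaussian difference sequence. Unconditionally, (2) applied to $y$ and $\hat y$ gives $\|u_{pj}\|_q\le C\sqrt{q/(j-p)}$. Therefore
$$\mathbb E_{Q_p}f_p=0,\qquad(\mathbb E_{Q_p}|f_p|^q)^{1/q}\le Cq\sqrt H\quad(q\ge2).\tag{7}$$
The sharp constant comes from a finer bound on the variance.

**Lemma 4.4.** Uniformly in $b$ and in the mechanism,
$$\operatorname{avg}\mathbb E_{Q_p}f_p^2\le2H\big(F_b(1-F_b)+o(1)\big).$$

*Proof.* Orthogonality gives $\mathbb E_{Q_p}f_p^2=\sum_{j>p}\mathbb E_{Q_p}(u_{pj}\cdot\hat y_j)^2$. Each of $u_{pj}$ and $\hat y_j$ has the same marginal under $P_p$ and $Q_p$. So $(u_{pj}\cdot\hat y_j)^2$ has $L^2$ norm at most $C/(j-p)$ under both laws. By (3) and (6), replacing $Q_p$ by the true law changes its mean by at most $C\sqrt\eta/(j-p)$.

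*Separating the residual.* Write $u_{pj}=u'_{pj}-\hat u_{pj}$, where the two terms are the same weighted sums of $y_i$ and of $\hat y_i$. Dropping the subscripts,
$$(u\cdot\hat y_j)^2=(u'\cdot\hat y_j)^2-(\hat u\cdot\hat y_j)^2-2(u\cdot\hat y_j)(\hat u\cdot\hat y_j).$$
In the mean of the last term we may replace $u$ by $\mathbb E_Tu$, since the other factors are functions of the releases. Summation by parts and (5) give
$$\|\mathbb E_Tu_{pj}\|_2\le\gamma\sum_{n\ge1}\frac{\sqrt n}{(j-p+n-1)(j-p+n)}\le\frac{C\gamma}{\sqrt{j-p}}.$$
By Hölder's inequality, the last term has mean $O(\gamma/(j-p))$. Put $Y_j=\hat y_j\hat y_j^{\mathsf T}$. We obtain
$$\sum_p\mathbb E_{Q_p}f_p^2=\sum_j\mathbb E\Big\langle\sum_{p<j}\big(u'_{pj}u_{pj}'^{\mathsf T}-\hat u_{pj}\hat u_{pj}^{\mathsf T}\big),Y_j\Big\rangle+o(KH).\tag{8}$$

*Removing off-diagonal terms.* Counting the admissible $p$ shows that
$$\sum_{p<j}u'_{pj}u_{pj}'^{\mathsf T}=\sum_{i,i'\le j-2}\frac{y_iy_{i'}^{\mathsf T}}{j-1-\min\{i,i'\}},$$
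and likewise for $\hat u$ and $\hat y$. In both cases, the part with $i<i'$ is a martingale sum in $i'$. Its increments have second moments at most $C/(j-i')$, so its $L^2$ norm is $O(\sqrt H)$. The part with $i>i'$ is its transpose.

For $y$, independence shows that the diagonal part is within $O(1)$ in $L^2$ of $\sum_{i\le j-2}(j-i-1)^{-1}$ times the identity. This scalar is at most $H+1$. Thus (8) is at most
$$H\sum_j\mathbb E\operatorname{tr}Y_j-\sum_{i\le j-2}\frac{\mathbb E\langle Y_i,Y_j\rangle}{j-i-1}+o(KH),\tag{9}$$
where the second sum runs over both $i$ and $j$.

*Bounding the subtracted sum.* We have $\langle Y_i,Y_j\rangle\ge0$ and $\mathbb E\langle Y_i,Y_j\rangle\le C$. So the subtracted sum is at least
$$\frac12\,\mathbb E\sum_{i,j}\frac{\langle Y_i,Y_j\rangle}{1+|i-j|}-CK.$$
Taking second differences verifies that, for integers $s$,
$$\frac1{1+|s|}=\sum_{n\ge1}\frac{2\,(n-|s|)_+}{n(n+1)(n+2)}.$$
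Let $\bar Y=K^{-1}\sum_iY_i$, and set $Y_i=0$ outside $\{1,\dots,K\}$. Fewer than $K+n$ windows $R$ of length $n$ meet this range, and each index lies in $n$ of them. By Cauchy–Schwarz,
$$\sum_{i,j}(n-|i-j|)_+\langle Y_i,Y_j\rangle=\sum_R\Big|\sum_{i\in R}Y_i\Big|^2\ge\frac{n^2K^2|\bar Y|^2}{K+n}.$$
Also,
$$\sum_{n\le K}\frac{n}{(n+1)(n+2)}\cdot\frac K{K+n}=H-O(1).$$
Hence the subtracted sum is at least $KH\,\mathbb E|\bar Y|^2-CK$.

Finally, $|\bar Y|^2\ge\frac12(\operatorname{tr}\bar Y)^2$ and $\operatorname{avg}\mathbb E\operatorname{tr}\bar Y=2F_b$. Jensen's inequality gives $\operatorname{avg}\mathbb E|\bar Y|^2\ge2F_b^2$. Dividing (9) by $K$ and averaging proves the lemma. ∎

### 4.3 The Cosine Bound

**Theorem 4.1 (Lower Bound).** Let $T\to\infty$ and $\eta\ln T\to\kappa<\infty$. For any walk of Section 2.1, every mechanism with leakage at most $\eta$ has
$$\mathrm{Error}_T\ge\sqrt{2T}\,\big(\cos\min\{\sqrt\kappa,\pi/2\}-o(1)\big).$$

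*Proof.* Expanding the exponential and using (7), for $0<s\sqrt H\le c$ we have
$$\ln\mathbb E_{Q_p}e^{sf_p}\le\tfrac12s^2\,\mathbb E_{Q_p}f_p^2+C(s\sqrt H)^3.$$
Together with (4), (6) and Lemma 4.4, this gives
$$\operatorname{avg}\mathbb Ef_p\le\eta_b/s+sH\big(F_b(1-F_b)+o(1)+Cs\sqrt H\big).$$
Fix $\omega>0$ and put $v_b=F_b(1-F_b)+\omega$. Choose $s=\sqrt{\eta_b/(Hv_b)}$, or let $s\downarrow0$ if $\eta_b=0$. Then $s\sqrt H\le\sqrt{\eta/\omega}\to0$. For large $T$, Lemma 4.3 yields
$$F_{b+1}-F_b\le2\sqrt{\eta_bHv_b}+\tau_b.\tag{10}$$
The right side tends to zero uniformly in $b$, because $\eta H=O(N^{-1/3})$.

Define
$$\Phi_\omega(F)=\int_0^F\frac{dv}{2\sqrt{v(1-v)+\omega}}.$$
Its derivative is positive and continuous on $[0,1]$, so (10) implies
$$\Phi_\omega(F_{b+1})-\Phi_\omega(F_b)\le(1+o(1))\big(\sqrt{\eta_bH}+\tau_b/\sqrt\omega\big).$$
By Cauchy–Schwarz, $\sum_b\sqrt{\eta_bH}\le\sqrt{\eta BH}\le\sqrt{\eta N}$. Hence $\Phi_\omega(F_B)\le\sqrt\kappa+o(1)$. As $\omega\downarrow0$, $\Phi_\omega(F)$ converges uniformly to $\arcsin\sqrt F$. It follows that
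$$\limsup F_B\le\sin^2\min\{\sqrt\kappa,\pi/2\}.$$

There are fewer than $K^2$ level-$B$ blocks, and their $\hat y_i$ are orthogonal. By (5),
$$\|\mathbb E_Tx_T\|_2\le\sqrt{2TF_B}+\gamma\sqrt T+\sqrt{2(T-T')}.$$
Since $T-T'\le T/K$, inequality (1) completes the proof. ∎

**Corollary 4.1.** For any walk of Section 2.1, $\mathcal E(\infty,\eta)\ge\exp((\pi^2/8-o(1))/\eta)$ as $\eta\to0$. Over an unbounded horizon, pure $\epsilon$-hindsight privacy with $\delta=0$ forces error at least $\exp((\pi^2-o(1))/\epsilon^2)$ as $\epsilon\to0$.

*Proof.* Fix $0<\kappa<\pi^2/4$ and stop the mechanism at $T=\lfloor e^{\kappa/\eta}\rfloor$. Stopping does not increase leakage, so the error is $\Omega(e^{\kappa/(2\eta)})$. Let $\kappa\uparrow\pi^2/4$. The second claim follows from Lemma 3.1. ∎

### 4.4 The Bound on δ-Trace Sets

When $\delta>0$, the excluded traces have no protection and the leakage need not be small. This case needs a separate argument.

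**Theorem 4.2.** For any walk of Section 2.1, there is $c>0$ such that the following holds. If $\epsilon\le1/2$, $\delta\le\epsilon^4$ and $2\le T\le e^{c/\epsilon^2}$, then every mechanism that is $\epsilon$-hindsight private on δ-trace sets has $\mathrm{Error}_T\ge\sqrt T$.

*Proof.* Put $m_j=\mathbb E_T\xi_j$ and
$$f_t=\sum_{1\le i\le t\le j\le T}\frac{\xi_i\cdot m_j}{j-i+1}.$$
Since $\mathbb E[\xi_i\cdot m_j]=\mathbb E[m_i\cdot m_j]$,
$$\sum_t\mathbb Ef_t=\sum_{i\le j}\mathbb E[m_i\cdot m_j]\ge\tfrac12\|\mathbb E_Tx_T\|_2^2.\tag{11}$$

Fix $t$ and the history. Let $G$ be the event that the trace lies in the protected set, and let $P_G$ be the law of $z_{\ge t}$ given $G$. Write $m=(m_t,\dots,m_T)$. The steps $\xi_{\ge t}$ are independent of the history, so for every unit vector $v$, the variable $v\cdot m$ has conditional mean zero and second moment at most $1$. Therefore
$$|\mathbb E_{P_G}v\cdot m|\le2\sqrt\delta,\qquad\mathbb E_{P_G}(v\cdot m)^2\le2.$$
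For a protected trace $x$, convexity and the case $\alpha=2$ of Definition 3.2 give $\chi^2(P_x\|P_G)\le e^{\epsilon^2}-1\le2\epsilon^2$. Cauchy–Schwarz now gives $|\mathbb E_{P_x}m|\le2\epsilon+2\sqrt\delta\le3\epsilon$.

The coefficient vector of $m$ in $f_t$ is a function of $x_{\le t}$, and its unconditional second moment is at most $C\ln T$. Averaging over traces and histories,
$$\mathbb E[f_t1_G]\le C\epsilon\sqrt{\ln T}.$$

For the complement of $G$, write
$$f_t=\int_0^1\Big(\sum_{i\le t}r^{t-i}\xi_i\Big)\cdot\Big(\sum_{j\ge t}r^{j-t}m_j\Big)\,dr.$$
By (2) and Jensen's inequality, each factor has $L^4$ norm at most $C\min\{T,(1-r)^{-1}\}^{1/2}$. Hence $\|f_t\|_2\le C\ln T$, and $\mathbb E[f_t1_{G^c}]\le C\epsilon^2\ln T$.

For small $c$, (11) gives $\|\mathbb E_Tx_T\|_2^2\le T$. The theorem follows from (1). ∎

## 5 Location Release Algorithm

### 5.1 Rotation Mechanism

**Rationale.** Equality in Theorem 4.1 calls for an angle that turns at constant speed in the logarithm of time. Released steps should look like noise over short windows and like true steps over long ones. A power with an imaginary exponent has this behavior.

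**Algorithm.** Choose $\theta\in(0,\pi/2]$ and $\Lambda\ge2$. Put $a=\theta/\Lambda$ and $\rho=1-e^{-\Lambda}$, and expand
$$(1-\rho\zeta)^{-\mathrm ia}=\sum_{s\ge0}c_s\zeta^s,\qquad c_s=g_s+\mathrm ih_s,\quad g_s,h_s\in\mathbb R.$$
Thus $c_0=1$ and $c_s=c_{s-1}\,\rho\,(s-1+\mathrm ia)/s$.

> **Algorithm 1 (Rotation Mechanism).** Set $z_0=0$. At timestamp $t$:
> 1. Draw $w_t\sim N(0,I_2)$.
> 2. Compute $\nu_t=\sum_{s=0}^{t-1}(h_s\xi_{t-s}+g_sw_{t-s})$.
> 3. Release $z_t=z_{t-1}+\nu_t\sin\theta$.

Evaluating the series at $\zeta=1$, and solving the recursion for $s\ge1$, gives
$$\sum_sc_s=e^{\mathrm i\theta},\qquad|c_s|=\frac{a\rho^s}s\prod_{k=1}^{s-1}\sqrt{1+\frac{a^2}{k^2}}\le e^{a^2}\frac{a\rho^s}s.\tag{12}$$
Let $g(\zeta)=\sum g_s\zeta^s$ and $h(\zeta)=\sum h_s\zeta^s$. Since $g\pm\mathrm ih=(1-\rho\zeta)^{\mp\mathrm ia}$, we have $g^2+h^2=1$. Consequently,
$$|g(\zeta)|^2+|h(\zeta)|^2\ge1\qquad(|\zeta|=1).\tag{13}$$

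### 5.2 Privacy and Performance Analysis

**Theorem 5.1.** Suppose $\sigma:=e^{2a^2}a^2(\Lambda+2)<1$. For the Gaussian walk and any horizon, Algorithm 1 has leakage at most $\sigma/(1-\sigma)$. For $0<\delta<1$, it is also $\epsilon$-hindsight private on δ-trace sets with
$$\epsilon=\frac{2\sqrt{2\sigma}+Ca\sqrt{\ln(1/\delta)}}{\sqrt{1-\sigma}}.$$

*Proof.* Fix $t$. In each coordinate, write
$$\nu_{\ge t}=A(\xi_{\le t},w_{<t})+A'(\xi_{>t},w_{\ge t}).$$
The matrix $A$ includes columns for all nonpositive times, whose inputs are zero. It contains $h_s$ exactly $s+1$ times and $g_s$ exactly $s$ times, and $h_0=0$. By (12),
$$|A|^2\le\sum_{s\ge1}(s+1)|c_s|^2\le e^{2a^2}a^2\Big(\ln\frac1{1-\rho^2}+2\Big)\le\sigma.$$
Moreover, $A$ consists of two Hankel matrices with entries bounded by $Ca/(i+j+1)$ for $i,j\ge0$. Hilbert's inequality gives $\|A\|_{\rm op}\le Ca$.

The matrix $AA^{\mathsf T}+A'A'^{\mathsf T}$ is Toeplitz with symbol $|g|^2+|h|^2$. By (13) it dominates the identity, so $A'A'^{\mathsf T}\succeq(1-\sigma)I$.

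Because $g_0=1$, the trace and the history determine $w_{<t}$. Given both, $\nu_{\ge t}$ is therefore Gaussian with a fixed covariance $\Sigma\succeq(1-\sigma)I$. Its mean $\mu$, taken over both coordinates, satisfies $\mathbb E|\mu|^2\le2\sigma$. For $\alpha\ge1$,
$$D_\alpha\big(N(\mu,\Sigma)\,\|\,N(\mu',\Sigma)\big)\le\frac{\alpha|\mu-\mu'|^2}{2(1-\sigma)}.\tag{14}$$
This holds for every finite truncation, and hence for the infinite sequence.

Given the history, $z_{\ge t}$ and $\nu_{\ge t}$ determine each other. Conditional mutual information is at most the mean relative entropy to any fixed reference law. Using $N(0,\Sigma)$ as the reference in (14) bounds the leakage by $\sigma/(1-\sigma)$.

Given only the history, $\mu$ is Gaussian, and its covariance is dominated by its unconditional covariance. That covariance has trace at most $2\sigma$ and operator norm at most $Ca^2$. By Gaussian concentration, the traces satisfying
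$$|\mu-\mathbb E_{t-1}\mu|\le\sqrt{2\sigma}+Ca\sqrt{\ln(1/\delta)}$$
form a δ-trace set. Applying (14) to any two of them proves the second claim. ∎

**Theorem 5.2.** At every timestamp, Algorithm 1 has $\mathrm{Error}_t\le\sqrt{2t}\cos\theta+Cae^{\Lambda/2}$.

*Proof.* Let $\Gamma_s=\sum_{r\le s}c_r$. Then
$$z_t=\sin\theta\sum_{s=0}^{t-1}\big(\operatorname{Im}\Gamma_s\,\xi_{t-s}+\operatorname{Re}\Gamma_s\,w_{t-s}\big).$$
If every $\Gamma_s$ is replaced by $e^{\mathrm i\theta}$, the error becomes a sum of $t$ independent terms $-\cos^2\theta\,\xi+\sin\theta\cos\theta\,w$. Its norm is $\sqrt{2t}\cos\theta$. By Minkowski's inequality and (12), the replacement changes $z_t$ in $L^2$ by at most
$$\Big(2\sum_{s\ge0}\Big|\sum_{r>s}c_r\Big|^2\Big)^{1/2}\le\sqrt2\sum_{r\ge1}\sqrt r\,|c_r|\le\frac{Ca}{\sqrt{1-\rho}}.\qquad∎$$

### 5.3 Optimality

**Theorem 5.3.**

I. For any walk of Section 2.1, if $T\to\infty$ and $\eta\ln T\to\kappa<\infty$, then $\mathcal E(T,\eta)/\sqrt{2T}\to\cos\min\{\sqrt\kappa,\pi/2\}$.

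II. For the Gaussian walk, $\eta\ln\mathcal E(\infty,\eta)\to\pi^2/8$ as $\eta\to0$.

III. For the Gaussian walk, let $\epsilon\to0$ with $e^{-1/\epsilon^2}\le\delta\le\epsilon^4$. The optimal error over an unbounded horizon, under $\epsilon$-hindsight privacy on δ-trace sets, is $\exp(\Theta(1/\epsilon^2))$.

*Proof.* The lower bounds are Theorem 4.1, Corollary 4.1 and Theorem 4.2. It remains to match them.

I. If $\kappa=0$, always release the origin. Otherwise, fix $0<\theta<\min\{\sqrt\kappa,\pi/2\}$ and take $\Lambda=\ln T$. For Gaussian steps, the leakage is at most $(\theta^2+o(1))/\ln T\le\eta$, and the error is at most $\sqrt{2T}(\cos\theta+o(1))$.

For other steps, use blocks of length $n=\lceil\ln T\rceil$, and let $y_k$ be the displacement in block $k$ divided by $\sqrt n$. Weak convergence together with convergence of second moments implies convergence in quadratic Wasserstein distance. The central limit theorem therefore gives a coupling of $y_k$ with $\xi'_k\sim N(0,I_2)$ such that $\|y_k-\xi'_k\|_2=o(1)$.

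At the end of block $k$, sample $\xi'_k$ given $y_k$ and feed it to Algorithm 1. Release $\sqrt n$ times the output, and repeat that release until the next block ends.

For $t$ in block $k$, the history is equivalent to $\nu_{<k}$. Given $x_{\le kn}$, $\xi'_{\le k}$ and $w_{<k}$, the sequence $\nu_{\ge k}$ is again $N(\mu,\Sigma)$. So the leakage bound of Theorem 5.1 still holds. The differences $y_k-\xi'_k$ are independent and centered, so the error is at most
$$\sqrt{2T}\cos\theta+Ca\sqrt{nT}+o(\sqrt T)+\sqrt{2n}=\sqrt{2T}(\cos\theta+o(1)).$$
Now let $\theta\uparrow\min\{\sqrt\kappa,\pi/2\}$.

II. Take $\theta=\pi/2$. Then $\sigma/(1-\sigma)=(\pi^2/4+o(1))/\Lambda$, so some $\Lambda=(\pi^2/4+o(1))/\eta$ gives leakage at most $\eta$. Theorem 5.2 bounds the error by $Ce^{\Lambda/2}$ at all timestamps.

III. Take $\theta=\pi/2$ and $\Lambda=C_1/\epsilon^2$. Since $\ln(1/\delta)\le\epsilon^{-2}$, the privacy parameter in Theorem 5.1 is at most $C\epsilon/\sqrt{C_1}$. This is at most $\epsilon$ for a large constant $C_1$. Theorem 5.2 then gives error $\exp(O(1/\epsilon^2))$. ∎

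## 6 Related Works

### 6.1 Location Privacy

Conditioning on the history and protecting a set of prior mass $1-\delta$ are ideas of Xiao and Xiong [1]. Theodorakopoulos et al. [2] exhibit retroactive disclosure and design mechanisms through a Stackelberg game.

The closest definition is the *forward privacy leakage* of Cao et al. [3]. For independently randomized per-timestamp releases, it is essentially our pure condition with $\delta=0$. They compute this leakage and allocate budgets to control it. Our theorems instead bound the error of all mechanisms.

Other work studies mutual information between whole traces [7], privacy under conditional priors [8], and differential privacy for adjacent Markov trajectories [9].

### 6.2 Continual Release and Linear Filters

Releasing a walk is a prefix-sum problem. In private continual counting, for which tight lower bounds were recently proved [10], neighboring inputs differ in one step. Here two probable pasts may differ in every step, and future steps help to mask the difference.

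Fichtenberger et al. [11] use the coefficients of $(1-\zeta)^{-1/2}$ for continual counting, and McElroy et al. [12] use all-pass filters for time series privacy. Algorithm 1 resembles both: it uses binomial coefficients to build a nearly all-pass filter with two inputs.

The link between past–future information in Gaussian processes and Hilbert–Schmidt Hankel matrices is classical [13, 14]. So is the device of lowering such a norm by spreading a transition over many logarithmic scales. Section 5 builds on both ideas. Section 4 shows that no nonlinear mechanism improves the resulting constant.

## 7 Conclusion and Future Work

For random walks, protection against an adversary who waits makes the long-run error at least exponential in the inverse leakage. We found the optimal finite-horizon error when $\eta\ln T$ has a finite limit, and the optimal unbounded-horizon exponent for Gaussian steps. These results are asymptotic and give no numerical guarantee at budgets such as $\epsilon=1$.

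Three questions remain open:

I. Can the grid walk be tracked over an unbounded horizon with the exponent $\pi^2/8$?

II. Can a memoryless mechanism combine bounded error with arbitrarily small leakage?

III. Is bounded error possible under pure hindsight privacy for small $\epsilon$?
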